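# SHARP LOWER BOUNDS FOR DETERMINISTIC METHODS FOR FINDING A COMMON ZERO OF ACCRETIVE OPERATORS IN RENORMINGS OF $\ell_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuyen and Trang gave a cyclic and a parallel algorithm for common zeros of m-accretive operators in uniformly convex Banach spaces with uniformly Gâteaux differentiable norm. If a common zero lies in the unit ball, their parallel algorithm, suitably tuned, finds a point with residual at most $\varepsilon$ within $6/\delta_E(\varepsilon/4)$ iterations, where $\delta_E$ is the modulus of convexity. We show that this bound is optimal over that class of spaces, up to the two constants. For every modulus of convexity, up to equivalence, we construct a norm of that class on $\ell_2$, arbitrarily close to the Euclidean norm, in which every deterministic resolvent method obeys a matching lower bound. Two affine operators suffice. The method may use arbitrary resolvent parameters and any finite number of parallel evaluations. The norm can be made uniformly smooth at the cost of a factor which tends to zero arbitrarily slowly.

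**Keywords.** Accretive operator; Common zero; Lower bound; Modulus of convexity; Oracle complexity.

**2020 Mathematics Subject Classification.** 47H06, 47H09, 47J25, 46B03.

## 1. INTRODUCTION

Throughout, $E$ is a real Banach space and $A_1,\dots,A_N$, $N\ge2$, are m-accretive operators on $E$ with $S=\bigcap_{i=1}^NA_i^{-1}0\ne\emptyset$. Write $J_r^A=(I+rA)^{-1}$. Given $\varepsilon>0$, we look for a point $x\in E$ whose residual satisfies

$$\rho(x):=\max_{1\le i\le N}\|x-J_1^{A_i}x\|\le\varepsilon. \tag{1.1}$$

In 2019, building on work of Yamada [17] and of Ceng, Ansari and Yao [5], Tuyen and Trang [15] studied two algorithms for finding a point of $S$. With $J_{i,n}=J^{A_i}_{r_n^i}$, the cyclic algorithm is

$$y_n^0=x_n,\qquad y_n^i=(1-\beta_n^i)y_n^{i-1}+\beta_n^iJ_{i,n}y_n^{i-1},\qquad x_{n+1}=(I-\lambda_nF)y_n^N. \tag{1.2}$$

The parallel algorithm keeps only the largest displacement:

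$$y_n^i=(1-\beta_n^i)x_n+\beta_n^iJ_{i,n}x_n,\qquad i_n\in\operatorname*{argmax}_i\|y_n^i-x_n\|,\qquad x_{n+1}=(I-\lambda_nF)y_n^{i_n}. \tag{1.3}$$

**Theorem 1.1.** [15, Theorems 3.1 and 3.3] *Suppose that $E$ is uniformly convex, that its norm is uniformly Gâteaux differentiable, and that $F:E\to E$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, where $\delta+\lambda>1$. Suppose also that $\inf_{i,n}r_n^i>0$, that the $\beta_n^i$ lie in a compact subset of $(0,1)$, and that $\lambda_n\in(0,1)$, $\lambda_n\to0$, $\sum_n\lambda_n=\infty$. Then (1.2) and (1.3) converge strongly to the solution of the variational inequality for $F$ over $S$.*

This theorem gives no rate, and there are two reasons to hope that the algorithms can be accelerated.

First, the geometry of the norm does not affect the order of complexity for one operator. By an estimate of Sabach and Shtern [13], Halpern's iteration reaches residual $\varepsilon$ in $O(1/\varepsilon)$ steps in every normed space. Lower bounds of this order were proved by Park and Ryu [12] and by Contreras and Cominetti [6]; see [3, 8] for recent extensions.

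Second, Theorem 1.1 allows arbitrarily large resolvent parameters. In a Hilbert space, $J_r^{A_i}$ tends to the metric projection onto $A_i^{-1}0$ as $r\to\infty$. Given these projections, Nesterov's method [11], applied to $\sum_i\operatorname{dist}(\cdot,A_i^{-1}0)^2$, solves (1.1) in $O(\sqrt N/\varepsilon)$ steps.

The related quantitative results known to us in uniformly convex spaces are upper estimates for particular iterations. Examples are those of Badea and Seifert [2] for products of projections and of Kohlenbach [9] for a Halpern-type proximal method. The lower bounds of Nemirovski and Yudin [10] in $\ell_q$ concern subgradient oracles, and they change only by constants under an equivalent renorming.

In this paper, we show that the hypotheses of Theorem 1.1 do not permit acceleration by any deterministic resolvent method. A standard argument bounds the cost of (1.3) by $6/\delta_E(\varepsilon/4)$ iterations when $S$ meets the unit ball. Our main result, Theorem 3.2, constructs for every modulus of convexity, up to equivalence, an almost Euclidean norm on $\ell_2$ in which this bound is optimal up to constants. In Section 4, we deduce that the complexity can grow arbitrarily fast in uniformly convex and uniformly smooth spaces. We also treat common fixed points, and the spaces $L_q$, $q>2$, when the resolvent parameter is fixed. Section 5 gives examples.

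## 2. PRELIMINARIES

The modulus of convexity of $E$ is

$$\delta_E(t)=\inf\Big\{1-\Big\|\frac{x+y}2\Big\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\Big\},\qquad 0\le t\le2,$$

and $E$ is uniformly convex if $\delta_E(t)>0$ for $t>0$. The quotient $\delta_E(t)/t$ is nondecreasing [7].

We call $\omega:(0,1]\to(0,\infty)$ a *gauge* if $\omega(t)/t^2$ is nondecreasing and at most $1$. Two functions $f,g$ are *equivalent* if $cf(ct)\le g(t)\le Cf(Ct)$ for some $c,C>0$ and all small $t$. By a theorem of Figiel [7], the modulus of every uniformly convex space of dimension at least two is equivalent to a gauge.

The norm is uniformly Gâteaux differentiable if and only if, for each unit vector $v$,

$$\lim_{t\downarrow0}\ \sup_{\|z\|=1}\frac{\|z+tv\|+\|z-tv\|-2}{t}=0. \tag{2.1}$$

The space is uniformly smooth if this limit is also uniform in $v$.

An operator $A$ is accretive if and only if $\|y-y'\|\le\|y-y'+r(a-a')\|$ for all $r>0$, $a\in Ay$ and $a'\in Ay'$. It is m-accretive if, in addition, $I+rA$ is onto for one, and hence for every, $r>0$. Its resolvents are then nonexpansive, with fixed point set $A^{-1}0$. In the spaces of Theorem 1.1, the limit $J_\infty^Ax=\lim_{r\to\infty}J_r^Ax$ exists whenever $A^{-1}0\neq\emptyset$ [14].

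**Definition 2.1.** A *resolvent method with $n$ rounds* works as follows. In each round it chooses finitely many queries

$$(i,r,x)\in\{1,\dots,N\}\times(0,\infty]\times E$$

and receives the answers $J_r^{A_i}x$. After the last round it returns a point of $E$. The queries and the output are arbitrary deterministic functions of the answers from earlier rounds.

We denote by $\mathcal N_E(\varepsilon)$ the least $n$ for which some such method solves (1.1) for all families having a common zero of norm at most $1$.

The method knows the norm and $\varepsilon$, and no span condition is imposed. One iteration of (1.3) is one round, and one iteration of (1.2) is $N$ rounds.

**Lemma 2.1.** *Let $K>0$, $\|v\|\le\|u\|\le K$ and $0<\alpha\le\beta\le1-\alpha$. Then*

$$\|(1-\beta)u+\beta v\|\le\|u\|-2\alpha K\delta_E(\|u-v\|/K).$$

*Proof.* We may assume $u\ne0$. The vector on the left equals $2\alpha\frac{u+v}2+(1-\beta-\alpha)u+(\beta-\alpha)v$. Its norm is therefore at most $\|u\|-2\alpha\|u\|\delta_E(\|u-v\|/\|u\|)$. Now use the monotonicity of $\delta_E(t)/t$. □

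**Lemma 2.2.** [5] *If $E$ is smooth and $F$ is as in Theorem 1.1, then there is $\tau\in(0,1]$ such that*

$$\|(I-tF)x-(I-tF)y\|\le(1-\tau t)\|x-y\|,\qquad x,y\in E,\ 0<t\le1. \tag{2.2}$$

**Lemma 2.3.** [15, Lemma 2.4] *If $A$ is m-accretive and $1\le r<\infty$, then $\|x-J_1^Ax\|\le2\|x-J_r^Ax\|$ for all $x\in E$.*

We will use a smoothed positive part. For $a\in\mathbb R$ and $b\ge0$, put

$$[a]_b=\max_{0\le t\le1}\{ta+t(1-t)b\}. \tag{2.3}$$

This equals $a_+=\max\{a,0\}$ if $|a|\ge b$, and $(a+b)^2/(4b)$ if $|a|<b$. In particular,

$$a_+\le[a]_b\le a_++b/4. \tag{2.4}$$

For $b>0$ we have $[a]_b=b[a/b]_1$, and the function $a\mapsto[a]_1$ has a Lipschitz derivative.

## 3. MAIN RESULTS

### 3.1. An upper bound

The following estimate is a quantitative form of the usual descent argument in uniformly convex spaces; compare [4, 15].

**Theorem 3.1.** *Let $E$ be uniformly convex, let $F$ satisfy (2.2), and let $p\in S$. Choose $K>0$ with $K\ge\max\{\|x_0-p\|,\|Fp\|/\tau\}$. Let $1\le r_n^i<\infty$, $0<\alpha\le\beta_n^i\le1-\alpha$ and $\lambda_n=1/(n+2)$. Put*

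$$d_n=\max_i\|y_n^{i-1}-J_{i,n}y_n^{i-1}\|\ \text{ for (1.2)},\qquad d_n=\|x_n-J_{i_n,n}x_n\|\ \text{ for (1.3)}.$$

*Then $\rho(x_n)\le4Nd_n$ for (1.2), $\rho(x_n)\le2d_n/\alpha$ for (1.3), and in both cases*

$$\min_{m\le n<2m}\delta_E(d_n/K)\le\frac1{\alpha m},\qquad m\ge1. \tag{3.1}$$

*In particular, algorithm (1.3) gives*

$$\mathcal N_E(\varepsilon)\le\frac6{\delta_E(\varepsilon/4)},\qquad0<\varepsilon\le1. \tag{3.2}$$

*Proof.* Write $y_n=y_n^N$ for (1.2) and $y_n=y_n^{i_n}$ for (1.3). No relaxed resolvent step increases the distance to $p$, and (2.2) gives

$$\|x_{n+1}-p\|\le(1-\tau\lambda_n)\|y_n-p\|+\tau\lambda_nK.$$

Hence $\|x_n-p\|\le K$ for all $n$. Applying Lemma 2.1 to the step which defines $d_n$, we get

$$\|x_{n+1}-p\|\le\|x_n-p\|-2\alpha K\delta_E(d_n/K)+\lambda_nK.$$

Since $\sum_{n=m}^{2m-1}\lambda_n\le1$, summation proves (3.1).

For (1.2), we have $\|x_n-J_{i,n}x_n\|\le2\|x_n-y_n^{i-1}\|+d_n\le2Nd_n$. For (1.3), the choice of $i_n$ gives $\alpha\|x_n-J_{i,n}x_n\|\le d_n$. Lemma 2.3 now yields the bounds on $\rho(x_n)$.

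Finally, take $F=I$, $x_0=0$, $\tau=K=1$, $\beta_n^i=\alpha=1/2$ and $m=\lfloor2/\delta_E(\varepsilon/4)\rfloor+1$. Run (1.3) for $2m\le6/\delta_E(\varepsilon/4)$ rounds, and return an iterate with the smallest $d_n$. By (3.1), this iterate has $d_n<\varepsilon/4$, which proves (3.2). □

In the same way, (1.2) needs at most $6N/\delta_E(\varepsilon/(4N))$ rounds.

### 3.2. A family of norms

In this subsection and the next, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote Euclidean norms and inner products.

Fix an integer $m\ge1$. Let $X$ be the Hilbert space of matrices $x=(x_{l\nu})$ with $2m$ rows $x_1,\dots,x_{2m}\in\ell_2$. Let $Z=X\oplus\mathbb R$, with elements $z=(x,w)$ and $|z|^2=|x|^2+w^2$. Put

$$\sigma(x)=\sum_{l=1}^{2m}(-1)^{l+1}|x_l|^2,\qquad \varphi_\nu(x)=\frac1{\sqrt m}\sum_{l>m}x_{l\nu},\qquad \bar z=(x_{m+1},\dots,x_{2m},w).$$

Each $\varphi_\nu$ is a functional of norm one which depends only on the last $m$ rows.

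Fix, once and for all, a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,2/3]$ and $1$ on $[3/4,\infty)$. For $0<s\le1$, define

$$\Theta(z)=\sum_{\nu=1}^\infty\zeta\bigg(\frac{\sum_{l>m}x_{l\nu}^2}{|\bar z|^2}\bigg)\big(s^2\varphi_\nu(x)^2-2sw\varphi_\nu(x)\big), \tag{3.3}$$

with $\Theta(z)=0$ when $\bar z=0$.

**Lemma 3.1.** *We have $\Theta(tz)=t^2\Theta(z)$ for all real $t$, and*

$$|\Theta(z)|\le s^2|x|^2+2s|w||x|\le2s|z|^2. \tag{3.4}$$

*Moreover, $\Theta$ has a $C_0s$-Lipschitz gradient, where $C_0$ depends only on $\zeta$. The gradient vanishes where $\bar z=0$.*

*Proof.* We regard $\Theta$ as a function of $\bar z$. The arguments of $\zeta$ in (3.3) have sum at most $1$, so at most one of them exceeds $1/2$. They are also equicontinuous near any $\bar z\ne0$. Hence, in a neighborhood of such a point, all terms but at most one vanish identically. This gives (3.4) and shows that $\Theta$ is smooth away from $0$. Homogeneity is clear.

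Each term has the form $s\,\zeta(B_1(\bar z)/|\bar z|^2)B_2(\bar z)$, where $B_1,B_2$ are quadratic forms bounded in absolute value by $2|\bar z|^2$. On the unit sphere its second derivative is therefore bounded by $C_0s$, with $C_0$ depending only on $\zeta$. By homogeneity, this bound holds at every $\bar z\ne0$, and the gradient extends continuously by $0$ at the origin. Integration along segments proves the Lipschitz estimate. □

Set $s_*=\min\{1/12,1/(2C_0)\}$, and suppose that

$$0<s\le s_*,\qquad0<\mu\le1,\qquad 12m\mu s^2\le\kappa\le\tfrac14. \tag{3.5}$$

With $b=b(z)=\mu s^2|z|^2$, define

$$\Phi(z)=|x|^2-\kappa\sigma(x)+\mu w^2+\big[2\kappa\sigma(x)+\mu\Theta(z)\big]_b+(1-\mu)\big[w^2-4s^2|x|^2\big]_b. \tag{3.6}$$

The first bracket switches between the forms $|x|^2\pm\kappa\sigma(x)$, which will serve the two operators respectively. The function $\Theta$ will allow a norm-one projection to write information about the last $m$ rows into $w$ without reading $w$. The second bracket keeps the norm close to the Euclidean one when $\mu$ is small.

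**Lemma 3.2.** *Under (3.5), $\sqrt\Phi$ is a norm on $Z$, the gradient of $\Phi$ is Lipschitz, and*

$$\big|\Phi(z)-|z|^2\big|\le(\kappa+3s)|z|^2\le\tfrac12|z|^2. \tag{3.7}$$

*Furthermore, $\Delta=\frac12\Phi(z)+\frac12\Phi(z')-\Phi\big(\frac{z+z'}2\big)$ satisfies*

$$\Delta\ge\frac\mu{16}|z-z'|^2\qquad\text{and}\qquad\Delta\ge\frac1{16}|z-z'|^2-4s^2\big(|z|^2+|z'|^2\big). \tag{3.8}$$

*Proof.* Put $G(z)=|z|^2-\kappa\sigma(x)+[2\kappa\sigma(x)+\mu\Theta(z)]_b$. By (2.4) and (3.4),

$$|\Phi(z)-G(z)|\le4s^2|z|^2,\qquad\big|G(z)-|z|^2\big|\le(\kappa+2s+s^2/4)|z|^2. \tag{3.9}$$

These inequalities imply (3.7).

By (2.3), $\Phi$ is a maximum of functions $B+t\mu\Theta$, where $t\in[0,1]$ and $B$ is a quadratic form with

$$B(z)\ge(1-\kappa-4s^2)|x|^2+\mu w^2\ge\tfrac\mu2|z|^2.$$

Since $\nabla\Theta$ is $\frac12$-Lipschitz, $t\Theta+\frac14|\cdot|^2$ is convex for every $t\in[0,1]$. Thus $\Phi-\frac\mu4|\cdot|^2$ is convex, and the first inequality in (3.8) follows.

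The function $G$ has a representation of the same kind with $B(z)\ge\frac12|z|^2$, so $G-\frac14|\cdot|^2$ is convex. Together with (3.9), this gives the second inequality in (3.8).

As $\Phi$ is convex, even, homogeneous of degree two and positive away from $0$, its square root is a norm.

On the set $\frac12\le|z|\le2$, the function $b$ is bounded away from zero. By Lemma 3.1 and the identity $[a]_b=b[a/b]_1$, the gradient of $\Phi$ is bounded there and has a uniform local Lipschitz constant. By homogeneity, it is Lipschitz on $Z$. The constant may depend on the parameters in (3.5). □

We now construct the projections. Call $(e_1,\dots,e_{2m};\nu)$ a *chain* if

- each $e_l\in X$ is a unit vector supported in row $l$;
- for every $l>m$, the $(l,\nu)$ entry of $e_l$ equals $9/10$.

Given a chain, put $e_{2m+1}=0$ and

$$\gamma=1-\frac1{4m},\qquad v_l=e_l+\gamma e_{l+1}\quad(1\le l\le2m).$$

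Let $V_1$ be the span of the $v_l$ with $l$ odd, and let $V_2$ be the span of those with $l$ even. Let $(\cdot,\cdot)_1$ and $(\cdot,\cdot)_2$ be the inner products on $X$ with quadratic forms $|x|^2+\kappa\sigma(x)$ and $|x|^2-\kappa\sigma(x)$, respectively.

Vectors $v_l$ of the same parity occupy disjoint rows. Hence the $(\cdot,\cdot)_i$-orthogonal projection onto $V_i$ is

$$R_ix=\sum_{l\equiv i\ (\mathrm{mod}\ 2)}\frac{(1+\kappa)\langle x,e_l\rangle+(1-\kappa)\gamma\langle x,e_{l+1}\rangle}{(v_l,v_l)_i}\,v_l. \tag{3.10}$$

Define linear projections on $Z$ by

$$P_1(x,w)=\big(R_1x,\ s\varphi_\nu(R_1x)\big),\qquad P_2(x,w)=(R_2x,0). \tag{3.11}$$

Note that $\Phi$ does not depend on the chain.

**Lemma 3.3.** *Under (3.5), for every chain we have $\Phi(P_iz)\le\Phi(z)$ for all $z\in Z$ and $i=1,2$.*

*Proof.* Let $y=(x,w)$ be a nonzero point of the range of $P_i$. Then $x\in V_i\setminus\{0\}$ and $|w|\le s|x|$. We claim that

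$$D\Phi(y)(x',w')=2(x,x')_i\qquad\text{for all }(x',w')\in Z. \tag{3.12}$$

We have

$$b(y)\le2\mu s^2|x|^2,\qquad|\Theta(y)|\le3s^2|x|^2,\qquad w^2-4s^2|x|^2\le-3s^2|x|^2<-b(y).$$

In particular, the last bracket in (3.6) vanishes near $y$.

Since $(1-\gamma^2)/(1+\gamma^2)\ge1-\gamma$, we have $(-1)^{l+1}\sigma(v_l)\ge|v_l|^2/(4m)$ for all $l$, including $l=2m$. It follows that $(-1)^{i+1}\sigma(x)\ge|x|^2/(4m)$. By (3.5),

$$(-1)^{i+1}\big(2\kappa\sigma(x)+\mu\Theta(y)\big)\ge\Big(\frac\kappa{2m}-3\mu s^2\Big)|x|^2\ge3\mu s^2|x|^2>b(y). \tag{3.13}$$

**Case 1.** $i=1$. By (3.13), near $y$ the function $\Phi$ is given by the expression

$$|x|^2+\kappa\sigma(x)+\mu(w^2+\Theta).$$

It suffices to show that $w^2+\Theta$ has zero gradient at $y$. If $\bar y=0$, this follows from Lemma 3.1.

Suppose that $\bar y\ne0$. Write $x=\sum_lt_le_l$ and $T=\sum_{l>m}t_l^2$. Then $w^2=s^2\varphi_\nu(x)^2\le s^2T$, so $T>0$ and

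$$\frac{\sum_{l>m}x_{l\nu}^2}{|\bar y|^2}\ge\frac{0.81\,T}{(1+s^2)T}>\frac34.$$

Thus $w^2+\Theta$ coincides near $y$ with $(w-s\varphi_\nu(x))^2$, whose gradient at $y$ is zero.

**Case 2.** $i=2$. By (3.13), near $y$ the function $\Phi$ is given by $|x|^2-\kappa\sigma(x)+\mu w^2$. Since $w=0$ at $y$, we again obtain (3.12).

By (3.12), $D\Phi(y)$ vanishes on $\ker P_i=\ker R_i\oplus\mathbb R$. If $y=P_iz\ne0$, convexity gives

$$\Phi(z)\ge\Phi(y)+D\Phi(y)(z-y)=\Phi(y).$$

The case $P_iz=0$ is trivial. □

### 3.3. The lower bound

**Theorem 3.2.** *Let $N\ge2$, let $\omega$ be a gauge, and let $0<\eta\le1/2$.*

(a) *There is a uniformly Gâteaux differentiable norm $\|\cdot\|$ on $\ell_2$ such that $E=(\ell_2,\|\cdot\|)$ satisfies*

$$(1-\eta)|z|^2\le\|z\|^2\le(1+\eta)|z|^2,\qquad\delta_E(t)\ge\omega(t/32)\quad(0<t\le2), \tag{3.14}$$

*and, for all sufficiently small $\varepsilon>0$,*

$$\frac{\eta}{48\,\omega(32\varepsilon)}\le\mathcal N_E(\varepsilon)\le\frac6{\omega(\varepsilon/128)}. \tag{3.15}$$

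(b) *Let $g:(0,1]\to(0,\infty)$ be nondecreasing, with $g(t)\to0$ as $t\to0$. There is a uniformly smooth norm on $\ell_2$ which satisfies (3.14) and, for all sufficiently small $\varepsilon>0$,*

$$\frac{g(\varepsilon)}{\omega(32\varepsilon)}\le\mathcal N_E(\varepsilon)\le\frac6{\omega(\varepsilon/128)}. \tag{3.16}$$

*Algorithm (1.3) achieves the upper bounds. The lower bounds already hold for families with $A_2=\dots=A_N$ whose resolvents are affine retractions independent of the parameter.*

*Proof.* **Step 1. The space.** Put $\mu(t)=\omega(t)/t^2$, $s_k=2^{-k}$ and

$$\kappa_k=\eta/2\ \text{ in (a)},\qquad\kappa_k=\max\{24g(s_k),s_k\}\ \text{ in (b)}.$$

Choose $k_0$ so that $s_k\le\min\{s_*,\eta/6\}$ and $\kappa_k\le\eta/2$ for all $k\ge k_0$. For these $k$ we have $\kappa_k\ge s_k\ge12\omega(s_k)$. Hence the integer

$$m_k=\Big\lfloor\frac{\kappa_k}{12\,\omega(s_k)}\Big\rfloor\qquad\text{satisfies}\qquad m_k\ge\max\Big\{1,\frac{\kappa_k}{24\,\omega(s_k)}\Big\}. \tag{3.17}$$

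The parameters $m_k,s_k,\mu(s_k),\kappa_k$ satisfy (3.5). Let $Z_k$ and $\Phi_k$ be the corresponding space and function. Identify $\ell_2$ with the Hilbert sum of the $Z_k$, $k\ge k_0$, and set

$$\|z\|^2=\sum_{k\ge k_0}\Phi_k(z_k).$$

The first assertion of (3.14) follows from (3.7). In particular, $\frac12|z|^2\le\|z\|^2\le2|z|^2$.

**Step 2. Uniform convexity.** Let $\|z\|,\|z'\|\le1$ and $\|z-z'\|\ge t$, and put $a=t/32$. Let $\Delta_k$ be the quantity in (3.8) for $z_k,z_k'$. Then

$$\Delta_k\ge\mu(a)\Big(\frac1{16}|z_k-z_k'|^2-4a^2\big(|z_k|^2+|z_k'|^2\big)\Big).$$

If $s_k\ge a$, this follows from the first inequality in (3.8), because $\mu(s_k)\ge\mu(a)$. If $s_k<a$, it follows from the second, because $\Delta_k\ge0$ and $\mu(a)\le1$. Summing over $k$, we obtain

$$1-\Big\|\frac{z+z'}2\Big\|^2\ge\mu(a)\Big(\frac{t^2}{32}-16a^2\Big)=16\,\omega(a).$$

Therefore $\delta_E(t)\ge8\omega(t/32)$. This proves (3.14), and the upper bounds follow from (3.2).

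**Step 3. Smoothness.** For $\|z\|=1$ and $v\in E$, put

$$D_k(t)=\Phi_k(z_k+tv_k)+\Phi_k(z_k-tv_k)-2\Phi_k(z_k).$$

If $L_k$ is a Lipschitz constant of $\nabla\Phi_k$, then

$$\|z+tv\|+\|z-tv\|-2\le\tfrac12\sum_kD_k(t),\qquad D_k(t)\le L_kt^2|v_k|^2.$$

Thus (2.1) holds when $v$ has finitely many nonzero blocks. The quotient in (2.1) is $2$-Lipschitz in $v$, so (2.1) holds for every $v$.

In case (b), let $0<a<1$ and choose $k_1$ with $\kappa_k+3s_k\le a^2$ for $k>k_1$. For these $k$, (3.7) gives $D_k(a)\le4a^2(|z_k|^2+|v_k|^2)$. By convexity, $D_k(t)/t$ is nondecreasing. Hence, for $\|v\|=1$ and $0<t\le a$,

$$\frac1t\sum_kD_k(t)\le2t\max_{k\le k_1}L_k+16a.$$

Letting $t\to0$ and then $a\to0$ shows that $E$ is uniformly smooth.

**Step 4. The operators.** Fix $k\ge k_0$, omit this index, and regard $Z$ as a subspace of $E$. Given a chain, extend $P_1,P_2$ by zero on the other blocks. By Lemma 3.3, they are projections of norm one on $E$. Put

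$$u=\sum_{l=1}^{2m}\gamma^{l-1}e_l,\qquad p=\frac{(u,0)}{2\sqrt m}.$$

Then $\|p\|^2\le2|p|^2\le1$. For $i=1,2$, define

$$A_iy=\begin{cases}\ker P_i,&y\in p+P_i(E),\\ \emptyset,&\text{otherwise,}\end{cases}$$

and let $A_i=A_2$ for $i>2$.

Since $\|P_i\|=1$, the operator $A_i$ is accretive. Since $E=P_i(E)\oplus\ker P_i$, it is m-accretive, and

$$J_r^{A_i}z=Q_iz:=p+P_i(z-p)\qquad\text{for all }r\in(0,\infty].$$

The point $p$ is a common zero.

We have $u=\sum_{l\text{ odd}}\gamma^{l-1}v_l\in V_1$ and $u-e_1=\sum_{l\text{ even}}\gamma^{l-1}v_l\in V_2$. Also $R_2e_1=0$. Consequently,

$$Q_1z=P_1z-(0,h),\qquad Q_2z=P_2z+\frac{(e_1,0)}{2\sqrt m}, \tag{3.18}$$

where

$$h=\frac{s\varphi_\nu(u)}{2\sqrt m}=\frac{9s}{20m}\sum_{l=m+1}^{2m}\gamma^{l-1}\ge\frac{9s}{40}.$$

The last inequality uses $\gamma^{2m}\ge1/2$. The number $h$ is the same for all chains.

**Step 5. Choosing the chain.** Consider a method with fewer than $m$ rounds. Add empty rounds if necessary, and regard its output as a query point of round $m$. For a query point $z\in E$, write $(x,w)$ for its component in $Z$.

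Suppose that $l\le m$ and

$$\langle x,e_{l'}\rangle=0\qquad\text{for all }l'\ge l. \tag{3.19}$$

Then only $v_1,\dots,v_{l-1}$ contribute to (3.10). Thus $R_ix$ is determined by $x,e_1,\dots,e_l$ and is supported in the first $m$ rows. In particular, $\varphi_\nu(R_1x)=0$ for every $\nu$, and (3.18) becomes

$$Q_1z=(R_1x,-h),\qquad Q_2z=\Big(R_2x+\frac{e_1}{2\sqrt m},\ 0\Big). \tag{3.20}$$

We construct the chain while running the method. For $l=1,\dots,m$, once the queries of round $l$ are known, choose a unit vector $e_l$ in row $l$ which is orthogonal to the $X$-components of all query points so far. Answer these queries by (3.20), keeping in (3.10) only the terms with index less than $l$.

After round $m$, let $W\subset\ell_2$ be the span of all rows of the $X$-components of all query points. This space is finite-dimensional. Hence, for large $\nu$, the projection of the $\nu$-th coordinate vector onto $W^\perp$ has norm at least $9/10$. Fix such a $\nu$. The unit sphere of $W^\perp$ is symmetric and connected, so it contains a vector $e$ whose $\nu$-th coordinate equals $9/10$. For $l>m$, let $e_l$ be the matrix with $e$ in row $l$ and zeros elsewhere.

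We have obtained a chain for which every query point of round $l$ satisfies (3.19). All the answers were therefore correct for the operators which Step 4 associates with this chain. For the output $z$, (3.20) gives

$$\rho(z)\ge\tfrac12\|Q_1z-Q_2z\|\ge\frac h{2\sqrt2}>\frac s{16}.$$

It follows that $\mathcal N_E(\varepsilon)\ge m_k$ whenever $\varepsilon\le s_k/16$.

For small $\varepsilon$, choose $k\ge k_0$ with $16\varepsilon\le s_k<32\varepsilon$. The lower bounds in (3.15) and (3.16) now follow from (3.17) and the monotonicity of $\omega$ and $g$. □

**Corollary 3.1.** *For the space $E$ of Theorem 3.2(a), the functions $\delta_E$, $\omega$ and $1/\mathcal N_E$ are equivalent.*

*Proof.* By (3.2) and (3.15), $\delta_E(t)\le(288/\eta)\,\omega(128t)$ for small $t$. The remaining inequalities are (3.14) and (3.15). □

**Remark 3.1.** Choosing new directions orthogonal to earlier queries is the resisting oracle technique of Nemirovski and Yudin [10], used for fixed points in [12]. Dividing a chain into odd and even links is also a known device; see [1, 16]. The new ingredient is the norm (3.6), which makes the oblique projections (3.11) nonexpansive for all chains at once.

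**Remark 3.2.** Theorem 3.2 does not say that (3.2) is optimal in every space, and the Euclidean norm shows that it is not. The theorem says that no better bound follows from the modulus of convexity and the hypotheses of Theorem 1.1. The proof does not cover randomized methods. We also do not know whether the factor $g$ in (b) can always be removed.

## 4. APPLICATIONS

We first show that no function of $\varepsilon$ bounds the complexity in all uniformly convex and uniformly smooth spaces, even with constants depending on the space.

**Theorem 4.1.** *Let $\Psi:(0,1]\to[1,\infty)$ be nonincreasing. There is a uniformly convex and uniformly smooth norm on $\ell_2$, arbitrarily close to the Euclidean norm, for which $\mathcal N_E(\varepsilon)/\Psi(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

*Proof.* Apply Theorem 3.2(b) with $\omega(t)=t^2/\Psi(t/32)$ and $g(t)=t$. This gives $\mathcal N_E(\varepsilon)\ge\Psi(\varepsilon)/(1024\varepsilon)$ for small $\varepsilon$. □

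Tuyen and Trang also applied their algorithms to common fixed points [15, Theorem 4.1]. The same bounds hold for that problem.

**Corollary 4.1.** *Consider deterministic methods which evaluate nonexpansive mappings $T_1,\dots,T_N$, $N\ge2$, at finitely many points in each round. Require them to return $x$ with $\max_i\|x-T_ix\|\le\varepsilon$ whenever the mappings have a common fixed point in the unit ball. In the spaces of Theorem 3.2, the least number of rounds satisfies (3.15) or (3.16), respectively, for all sufficiently small $\varepsilon$.*

*Proof.* For the lower bounds, take $T_1=Q_1$ and $T_2=\dots=T_N=Q_2$. The proof of (3.2) applies with $T_i$ in place of $J_{i,n}$, and Lemma 2.3 is then not needed. □

Thus one mapping always costs $O(1/\varepsilon)$ evaluations, while the cost for two can grow arbitrarily fast.

For the classical norms, we obtain optimality under the additional restriction that the resolvent parameter is fixed. The proof uses two signed cyclic shifts; a single shift of this kind underlies the lower bound in [12].

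**Theorem 4.2.** *Let $2<q<\infty$ and let $E$ be $\ell_q$ or $L_q[0,1]$. If resolvent methods may use only $r=1$, then the least number of rounds is of order $\varepsilon^{-q}$ as $\varepsilon\to0$. Algorithm (1.3) attains this order.*

*Proof.* Clarkson's inequality gives $\delta_E(t)\ge(t/2)^q/q$. The upper bound therefore follows from Theorem 3.1 with $r_n^i=1$.

Let $\psi(t)=|t|^{q-2}t$. We claim that there is $\theta\in(0,1)$, depending only on $q$, such that

$$(b-a)\,\psi\big(b-\theta(b-a)\big)\ge\frac{|b|^q-|a|^q}q,\qquad a,b\in\mathbb R. \tag{4.1}$$

By homogeneity and symmetry, it suffices to consider $b-a=1$. The right side is then $\int_{b-1}^b\psi=\psi(b-\theta(b))$, where $\theta(b)\in(0,1)$ is continuous and tends to $1/2$ as $|b|\to\infty$. So $\theta=\inf_b\theta(b)>0$ proves the claim.

Let $T:E\to E$ be nonexpansive and put $J=I-\theta(I-T)$. Integrating (4.1) with $b=x-x'$ and $a=Tx-Tx'$ gives

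$$\int\big((x-Jx)-(x'-Jx')\big)\,\psi(Jx-Jx')\ge0.$$

Hence $A=J^{-1}-I$ is accretive. It is m-accretive, with $J_1^A=J$ and $A^{-1}0=\operatorname{Fix}(T)$.

Write $E$ as an $\ell_q$-sum of infinite-dimensional subspaces $E_1,\dots,E_m$. Given unit vectors $f_l\in E_l^*$ and $e_l\in E_l$ with $f_l(e_l)=1$, put $h=m^{-1/q}$ and

$$T_\pm x=\big(h\pm(f_m(x)-h)\big)e_1+\sum_{l=2}^mf_{l-1}(x)e_l.$$

Both mappings are nonexpansive and fix the unit vector $h\sum_le_l$. Let $A_1$ and $A_2=\dots=A_N$ be the corresponding operators.

Take a method with fewer than $m$ rounds, and regard its output as a query of round $m$. Once the queries of round $l$ are known, choose $f_l$ to annihilate all query points so far, and let $e_l$ be its norming vector. The answers in round $l$ then depend only on the pairs $(e_{l'},f_{l'})$ with $l'\le l$, so the construction is consistent.

The output $x$ satisfies $f_m(x)=0$. Hence $\|T_+x-T_-x\|=2h$ and $\rho(x)\ge\theta m^{-1/q}$, which proves the lower bound. □

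## 5. EXAMPLES

**Example 5.1.** Table 1 lists the number of rounds needed for two operators as $\varepsilon\to0$. The first line comes from Nesterov's method with $r=\infty$, and the others follow from Theorem 3.2. In case (b) we take $g(t)=1/(1+\log(1/t))$. The constants depend on $\eta$ and $\omega$.

| Norm on $\ell_2$ | $\omega(t)$ | Number of rounds |
|---|---|---|
| Euclidean | — | $O(\varepsilon^{-1})$ |
| Theorem 3.2(a) | $t^2$ | $\Theta(\varepsilon^{-2})$ |
| Theorem 3.2(a) | $t^q$, $q>2$ | $\Theta(\varepsilon^{-q})$ |
| Theorem 3.2(b) | $t^q$, $q\ge2$ | between $c\,\varepsilon^{-q}/\log(1/\varepsilon)$ and $C\varepsilon^{-q}$ |
| Theorem 3.2(a) or (b) | $t^2e^{-1/t}$ | $\exp(\Theta(1/\varepsilon))$ |

TABLE 1. Complexity of problem (1.1) for deterministic resolvent methods.

In each of the last four lines, the norm can be taken as close to the Euclidean norm as we wish, and the upper bound is achieved by the parallel algorithm (1.3).
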